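\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\clust}{cluster}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

\title{Polynomial Counterexamples and the Square-Summability Threshold for Variable-Smoothing Full-Splitting Methods}
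\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal iterates of the smoothing-based full-splitting proximal subgradient method (S-FSPS) of Bo\c{t}, Li, and Tao need not converge. Tao's counterexamples use a $C^{1,1}$ function obtained by Whitney extension, and her subsequent convergence theorem covers definable data with smoothing parameters $\gamma_k=(k+k_0)^{-\beta}$, $1/2<\beta\le1$. We show that nonconvergence occurs already when $g$ is the $\ell_1$ norm, $h$ is a cubic polynomial, the denominator is affine, and the feasible set is given by linear and convex quadratic inequalities. For each $d$ we construct one such instance with the following property. Every admissible schedule that is not square summable can be modified by bounded factors so that the cluster set becomes any prescribed compact connected subset of a $d$-dimensional cube of global minimizers. The restriction on the schedule is exact: for semialgebraic data, we prove that the primal sequence converges under every admissible schedule with $\sum_k\gamma_k^2<+\infty$. Both results also hold for the corresponding method for nonconvex composite optimization.
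\end{abstract}

\section{Introduction}\label{sec:intro}

A bounded sequence of iterates can approach the solution set of a problem without approaching any one solution. For standard descent methods applied to a fixed semialgebraic objective, the Kurdyka--\L ojasiewicz (KL) inequality excludes this behavior \cite{ABS}. Variable-smoothing methods, such as that of B\"ohm and Wright \cite{BW}, take each step on a different objective. Their convergence may therefore depend on the smoothing schedule $\{\gamma_k\}$ as well as on the problem data.

Bo\c{t}, Li, and Tao \cite{BLT} proposed S-FSPS for the fractional program \eqref{eq:P} below. They proved subsequential convergence to a limiting lifted stationary point for every nonincreasing, vanishing, nonsummable schedule. Tao \cite[Theorems~4.1 and~4.3]{T1} showed that the whole sequence can fail to converge. In her examples the schedule is harmonic, the cluster set is a circle, and the smooth term $h$ is a Whitney extension fitted to an infinite spiral.

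For tame data, the known results are positive. Using a lifted KL framework, Tao \cite{T2} proved finite length under a weighted summability condition, which she verified for definable data and $\gamma_k=(k+k_0)^{-\beta}$ with $1/2<\beta\le1$. Xu, Li, and Pong \cite{XLP} developed a KL framework with parameters of power order that applies to variable smoothing for weakly convex problems. These papers leave two questions. Can S-FSPS fail on semialgebraic data at all? If so, how fast must the schedule decay to prevent failure?

We answer both. In our counterexample, a fast variable of size $\sqrt{\gamma_k}$ rests on one of several coordinate axes. Each axis is stable while the parameter stays constant, and it determines the direction in which a slow variable moves along the solution set, by about $\gamma_k^2$ per iteration. Lowering the parameter by a bounded factor, at a suitable rate, transfers the fast variable to any chosen axis. The schedule thus acts as a control, and $\sum_k\gamma_k^2$ measures how far it can steer.

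\paragraph{Contributions}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item \textbf{A polynomial counterexample with arbitrary cluster sets.}
Theorem~\ref{thm:main} replaces the Whitney extension in \cite{T1} by a cubic polynomial. It retains the $\ell_1$ norm and all the nondegeneracy properties of \cite[Theorem~4.3]{T1}. One instance realizes every compact connected subset of a cube as a cluster set, and does so within bounded factors of every admissible schedule that is not square summable. All cluster points are global minimizers.

\item \textbf{The exact threshold.}
Theorem~\ref{thm:conv} shows that $\sum_k\gamma_k^2<+\infty$ implies convergence for all semialgebraic data, with no further condition on the schedule. Hence square summability is the weakest condition on the order of magnitude of the schedule that guarantees convergence (Corollary~\ref{cor:threshold}).

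\item \textbf{Composite optimization.}
Corollary~\ref{cor:composite} gives the same two conclusions for $\min_{x\in\cS}g(Ax)+h(x)$.
\end{enumerate}

The use of stratifications to prove convergence without proving finite length goes back, for the subgradient method, to Lai and Song \cite{LS}; see also Chzhen and Schechtman \cite{CS}. Our proof of (ii) combines Lipschitz stratifications with the Whitney criterion used in \cite{T1}, and with the orthogonality argument behind the projection formula of \cite{BDLS}. Kong \cite{Kong} obtained a semialgebraic nonconvergence example for a stochastic mini-batch method, using block stepsizes that are not square summable. The mechanism there is a random walk, whereas ours is deterministic.

\paragraph{Organization}
Section~\ref{sec:alg} states the method and the facts about it that we use. Section~\ref{sec:whitney} prepares the extension tool for the convergence proof. Section~\ref{sec:main} contains the counterexample and the threshold theorem. Section~\ref{sec:com} covers composite problems, and Section~\ref{sec:concl} concludes. Three technical lemmas are proved in the appendices.

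\section{S-FSPS and the Schedule Question}\label{sec:alg}

We write $\norm{\cdot}$ for the Euclidean norm, $[\cdot]_+$ for the componentwise positive part, $N_{\cS}$ for the normal cone of $\cS$, $\iota_{\cS}$ for its indicator function, and $\clust(x^k)$ for the set of cluster points of $\{x^k\}$. The conjugate of a convex function $g$ is $g^*$, and its Moreau envelope is
\[
g_\gamma(u)=\min_s\Bigl\{g(s)+\frac1{2\gamma}\norm{u-s}^2\Bigr\}.
\]
For $\gamma>0$ the envelope is jointly $C^1$ in $(u,\gamma)$. With $z=\nabla g_\gamma(u)$, we have $z\in\partial g(u-\gamma z)$ and $\partial_\gamma g_\gamma(u)=-\frac12\norm z^2$. The letters $C$ and $c$ denote positive constants that may vary between occurrences.

The problem is
\begin{equation}\label{eq:P}
\min_{x\in\cS}\ \frac{g(Ax)+h(x)}{f(Kx)},
\end{equation}
under the hypotheses of \cite{BLT,T1}.

\begin{assumption}\label{ass}
The set $\cS\subseteq\R^n$ is nonempty, compact, and convex. The linear maps $A,K$ are nonzero, and $f,g$ are proper lower semicontinuous convex functions. The gradient of $h$ exists and is $L_{\nabla h}$-Lipschitz on a neighborhood of $\cS$, where $L_{\nabla h}>0$. In addition:
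\begin{enumerate}[label=\textup{(\roman*)}]
\item $K(\cS)\subseteq\operatorname{int}(\dom f)$, and $f\circ K>0$ on $\cS$;
\item $\inf_{\cS}(g\circ A+h)>0$;
\item for some $\ell>0$, each $\partial g(Ax)$ with $x\in\cS$ contains a vector of norm at most $\ell$.
\end{enumerate}
\end{assumption}

An instance is \emph{semialgebraic} if $\cS$, $f$, $g$, and $h|_{\cS}$ are semialgebraic. A point $x\in\cS$ is a \emph{limiting lifted stationary point} if
\[
0\in f(Kx)\bigl(A^*\partial g(Ax)+\nabla h(x)+N_{\cS}(x)\bigr)-\bigl(g(Ax)+h(x)\bigr)K^*\partial f(Kx).
\]
A schedule $\{\gamma_k\}$ is \emph{admissible} if it is positive and nonincreasing, $\gamma_k\to0$, and $\sum_k\gamma_k=+\infty$.

\begin{algorithm}[S-FSPS {\cite[Algorithm~4.1]{BLT}}]\label{alg}
Take an admissible schedule, $\chi>1$, $x^0\in\cS$, $z^0$, and $\theta_0>0$. Put $\delta_k=\chi(L_{\nabla h}+\norm A^2/\gamma_k)$ and $\alpha_k=1/\delta_k$. For $k\ge0$, choose $y^{k+1}\in\partial f(Kx^k)$ and compute
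\begin{align*}
x^{k+1}&=\Proj_{\cS}\bigl(x^k-\alpha_k(A^*z^k+\nabla h(x^k)-\theta_kK^*y^{k+1})\bigr),\\
z^{k+1}&=\prox_{g^*/\gamma_k}(Ax^{k+1}/\gamma_k)=\nabla g_{\gamma_k}(Ax^{k+1}),\\
\theta_{k+1}&=\frac{g_{\gamma_k}(Ax^{k+1})+h(x^{k+1})}{f(Kx^{k+1})}.
\end{align*}
\end{algorithm}

The last line is the update of \cite{BLT}, written using $g_\gamma(u)=\max_z\{\ip zu-g^*(z)-\frac\gamma2\norm z^2\}$. We set $\Delta^k=x^{k+1}-x^k$. The following facts are taken from \cite[Lemma~2.4 and Theorem~2.6]{T1} and \cite[Theorem~3.2]{T2}.

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item On $A(\cS)$, the function $g$ is $\ell$-Lipschitz, $\norm{\nabla g_\gamma}\le\ell$, and $0\le g-g_\gamma\le\gamma\ell^2/2$. The sequences $\{y^k\}$ and $\{z^k\}$ are bounded.
\item The sequence $\{\theta_k\}$ has a limit $\bar\theta>0$. There are $M,c>0$ such that $\Theta_k:=\theta_k-\bar\theta+M\gamma_{k-1}$ satisfies
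\begin{equation}\label{eq:descent}
0\le\Theta_{k+1}\le\Theta_k-c\,\delta_k\norm{\Delta^k}^2\qquad\text{for all large }k.
\end{equation}
In particular, $\sum_k\delta_k\norm{\Delta^k}^2<+\infty$.
\item At least one cluster point of $\{x^k\}$ is a limiting lifted stationary point.
\end{enumerate}
\end{proposition}

Here $\bar\theta>0$ follows from part (i) and Assumption~\ref{ass}(ii). The projection step also gives
\begin{equation}\label{eq:xi}
\xi^k:=-\delta_k\Delta^k-A^*z^k-\nabla h(x^k)+\theta_kK^*y^{k+1}\in N_{\cS}(x^{k+1}),
\end{equation}
and, since the projection is nonexpansive,
\begin{equation}\label{eq:step}
\norm{\Delta^k}\le C\alpha_k,\qquad \alpha_k\le C\gamma_k,\qquad \norm{\xi^k}\le C.
\end{equation}
Thus $\Delta^k\to0$, and $\clust(x^k)$ is always compact and connected. Our question is which admissible schedules force this set to be a single point on semialgebraic instances.

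\section{Whitney Extension Along a Stratification}\label{sec:whitney}

This section is used only in Section~\ref{sec:threshold}. We recall three known results and deduce the existence of a test function.

\begin{theorem}[Whitney--Glaeser; see {\cite[Theorem~3.1]{DHLL}} and {\cite[Corollary~3.2]{T1}}]\label{thm:whitney}
Let $D\subseteq\R^N$ be nonempty. Suppose that $\psi:D\to\R$ and $\zeta:D\to\R^N$ satisfy, for all $a,b\in D$,
\begin{equation}\label{eq:whitney}
\norm{\zeta(a)-\zeta(b)}\le C\norm{a-b},\qquad
|\psi(a)-\psi(b)-\ip{\zeta(b)}{a-b}|\le C\norm{a-b}^2.
\end{equation}
Then $\psi$ extends to a function in $C^{1,1}(\R^N)$ whose gradient equals $\zeta$ on $D$.
\end{theorem}

The next theorem concerns Lipschitz stratifications in the sense of Mostowski \cite{Mo}. Their existence is proved in \cite{P94}; see also \cite{NV}. For the extension property, see \cite[Proposition~1.5]{P88} and \cite[Section~1]{P94}. A vector field is \emph{stratified} if its value at each point is tangent to the stratum through that point.

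\begin{theorem}[Parusi\'nski]\label{thm:lip}
Let $E_1,\dots,E_m\subseteq X\subseteq\R^N$ be compact semialgebraic sets. There are compact subanalytic sets $X=X^N\supseteq\dots\supseteq X^0\supseteq X^{-1}=\varnothing$ and a constant $C$ with these properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^2$ submanifold. Its connected components are called strata. Each $E_i$ is a union of strata.
\item Let $Y$ be compact, with $\varnothing\ne X^{j-1}\subseteq Y\subseteq X^j$. Every $L$-Lipschitz stratified field on $Y$ whose norm is at most $L'$ on $X^{j-1}$ extends to a $C(L+L')$-Lipschitz stratified field on $X^j$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Kurdyka \cite{Ku}]\label{thm:kurdyka}
Every relatively compact subanalytic subset of $\R^N$ is a finite union of sets $Z$ in which any two points $a,b$ are joined by a rectifiable arc in $Z$ of length at most $C\norm{a-b}$.
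\end{theorem}

\begin{corollary}[A tangent test function]\label{cor:test}
Let $X,E_1,\dots,E_m$ be as in Theorem~\ref{thm:lip}, and let $\Omega\subseteq X$ be nonempty. There is $\psi\in C^{1,1}(\R^N)$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\psi$ has exactly one maximizer on $\Omega$;
\item if $E\in\{X,E_1,\dots,E_m\}$ and $a\in E$, then some $C^1$ curve $(-1,1)\to E$ passes through $a$ at time $0$ with velocity $\nabla\psi(a)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the stratification of Theorem~\ref{thm:lip}, and let $\Pi_a$ be the orthogonal projection onto the tangent space of the stratum through $a$. For (ii), it suffices that $\nabla\psi$ be stratified on $X$.

Let $j_0$ be the least index with $\Omega\subseteq X^{j_0}$, and pick $\bar a\in\Omega\setminus X^{j_0-1}$. In a small ball centered at $\bar a$, the set $X^{j_0}$ is a $C^2$ graph. There, $\Pi$ is Lipschitz and $\norm{(I-\Pi_b)(a-b)}\le C\norm{a-b}^2$. Choose a smooth $\psi_0:\R^N\to[0,1]$ that is supported in the concentric ball of half the radius and equals $1$ only at $\bar a$. Then $(\psi_0,\Pi\nabla\psi_0)$ satisfies \eqref{eq:whitney} on $X^{j_0}$. Theorem~\ref{thm:whitney} gives a function $\psi$ that satisfies (i) and has a stratified gradient on $X^{j_0}$.

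We now enlarge the set on which the gradient is stratified, without changing the values of $\psi$ on it. Suppose that $\nabla\psi$ is stratified on a compact set $Y$ with $X^{j-1}\subseteq Y\subseteq X^j$ and $j>j_0$. Let $Z$ be one of the pieces of $X^j\setminus X^{j-1}$ given by Theorem~\ref{thm:kurdyka}. We claim that $\zeta:=\Pi\nabla\psi$ is Lipschitz on $X^j$.

For $a\in X^j\setminus X^{j-1}$, apply Theorem~\ref{thm:lip}(ii) to the fields that vanish on $X^{j-1}$ and equal a unit tangent vector at $a$. Since all tangent spaces of $X^j\setminus X^{j-1}$ have the same dimension, we obtain
\begin{equation}\label{eq:Pi}
\norm{\Pi_a-\Pi_b}=\norm{(I-\Pi_b)\Pi_a}\le\frac{C\norm{a-b}}{\dist(a,X^{j-1})}\qquad(a,b\in X^j\setminus X^{j-1}).
\end{equation}
Let $\tilde\zeta$ be a Lipschitz stratified extension of $\nabla\psi|_Y$ to $X^j$. The field $\rho=\nabla\psi-\tilde\zeta$ is Lipschitz and vanishes on $X^{j-1}$, and $\zeta=\tilde\zeta+\Pi\rho$. For $a,b\notin X^{j-1}$, \eqref{eq:Pi} gives
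\[
\norm{\Pi_a\rho(a)-\Pi_b\rho(b)}\le\norm{\Pi_a-\Pi_b}\norm{\rho(a)}+\norm{\rho(a)-\rho(b)}\le C\norm{a-b}.
\]
If $b\in X^{j-1}$, the left side is at most $\norm{\rho(a)}\le C\norm{a-b}$. This proves the claim.

Next we check the second inequality of \eqref{eq:whitney} for $(\psi,\zeta)$ on $Y\cup Z$. Since $\zeta=\nabla\psi$ on $Y$, we have $\norm{\zeta(b)-\nabla\psi(b)}\le C\dist(b,Y)$. Hence the inequality holds when $a$ or $b$ lies in $Y$. If $a,b\in Z$, join $b$ to $a$ by an arc $\kappa$ in $Z$ of length at most $C\norm{a-b}$, parametrized by arc length. Its velocity is tangent to the stratum almost everywhere, so
\[
|\psi(a)-\psi(b)-\ip{\zeta(b)}{a-b}|=\Bigl|\int\ip{\zeta(\kappa(s))-\zeta(b)}{\kappa'(s)}\,ds\Bigr|\le C\norm{a-b}^2.
\]
Theorem~\ref{thm:whitney} now gives a new function that agrees with $\psi$ on $Y\cup Z$ and has gradient $\zeta$ there. By continuity, its gradient equals $\zeta$ on the compact set $Y\cup\overline Z$. After finitely many such steps we have covered $X$, and the values on $\Omega$ have not changed.
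\end{proof}

\section{Counterexamples and the Exact Threshold}\label{sec:main}

\subsection{Polynomial Construction}

\begin{theorem}\label{thm:main}
For every integer $d\ge1$ there are $\kappa>0$ and an instance of \eqref{eq:P} in $\R^{5d+4}$, satisfying Assumption~\ref{ass}, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The function $g$ is the $\ell_1$ norm, $f$ is affine, and $h$ is a cubic polynomial. The set $\cS$ has nonempty interior and is defined by finitely many linear and convex quadratic inequalities. The matrix $A$ has full row rank, and $f\circ K$, $g\circ A$, and $g\circ A+h$ are nonconstant on $\cS$.
\item The set of global minimizers is $\{1\}\times[-1,1]^d\times\{0\}$, and all its points are limiting lifted stationary.
\item Let $\{\bar\gamma_k\}$ be any admissible schedule with $\sum_k\bar\gamma_k^2=+\infty$, and let $\Gamma\subseteq[-1,1]^d$ be any nonempty compact connected set. For every choice of $\chi$ and $L_{\nabla h}$ in Algorithm~\ref{alg}, there are an initialization and an admissible schedule $\{\gamma_k\}$ such that
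\[
\kappa\bar\gamma_k\le\gamma_k\le\bar\gamma_k\quad\text{for all large }k,
\qquad
\clust(x^k)=\{1\}\times\Gamma\times\{0\}.
\]
\end{enumerate}
In particular, if $\Gamma$ has more than one point, the primal sequence does not converge and has infinite length.
\end{theorem}

\begin{proof}
\textbf{Step 1: problem data.}
Put $m=2d+1$ and $J=m+1$. Let $b_1,\dots,b_{2d}$ be the unit coordinate vectors of $\R^d$ and their negatives, and let $b_m=0$. In $\R^m$, let $e_i$ be the unit coordinate vectors, let $\one=\sum_ie_i$, and set $a_i=\one+20m\,e_i$. Define symmetric $m\times m$ matrices by
\[
M_0=0,\qquad M_1=\one\one^\top,\qquad M_{i+1}=-a_ia_i^\top\ \ (1\le i\le m),\qquad M_{J+1}=M_J,
\]
and $P_j=2M_j-M_{j-1}-M_{j+1}$ for $1\le j\le J$. For $W\ge0$, set
\[
B(W)=\sum_{j=1}^J\min\{W,j\}P_j,\qquad
\sigma(W)=\sum_{j=1}^J\frac{\min\{W,j\}-1}{j^2},\qquad
c_0=\sum_{j=1}^J\frac1{j^2}.
\]
Both functions are bounded and Lipschitz. The slope of $B$ on $(j-1,j)$ is $M_j-M_{j-1}$, so
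\begin{equation}\label{eq:B}
B(1)=\one\one^\top,\qquad B(i+1)=-a_ia_i^\top\quad(1\le i\le m).
\end{equation}
The function $\sigma$ is nondecreasing, vanishes at $1$, and has slope at least $1/4$ on $[0,2]$. Fix $\eta\in(0,1/4]$ such that
\begin{equation}\label{eq:eta}
\norm{(B(W)-B(1))u}_\infty\le\tfrac14\qquad\text{whenever }|W-1|\le2\eta\text{ and }\norm u_1=1.
\end{equation}

Let $\eps>0$ be small. In Steps~1--3 and Appendices~\ref{app:A} and~\ref{app:B}, the constants $C$ and those in $O(\cdot)$ depend only on $d$, and $\eps$ is decreased finitely many times in a way that depends only on $d$. The quadratic forms
\[
q_j(v)=\frac{\norm v^2}{2j}+\frac{\eps j}2\ip v{P_jv}\qquad(1\le j\le J)
\]
are positive definite. Write $q=(q_1,\dots,q_J)$ and $x=(t,p,v,w)\in\R\times\R^d\times\R^m\times\R^J$. Define
\begin{gather*}
\cS=[1,2]\times[-1,1]^d\times\mathcal Q,\qquad
\mathcal Q=\{(v,w):v\ge0,\ q_j(v)\le w_j\le1\text{ for all }j\},\\
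Ax=w,\qquad Kx=t,\qquad g=\norm{\cdot}_1,\qquad f(t)=3-t,\\
h(x)=1-\frac12\sum_{i=1}^m\bigl(c_0+\eps^2\ip{b_i}p\bigr)v_i^2.
\end{gather*}
The coordinate $t$, which makes the denominator nonconstant, is borrowed from \cite[Theorem~4.3]{T1}.

Since $\sum_j1/j-c_0\ge1/4$, on $\cS$ we have
\[
g(Ax)+h(x)\ge1+\frac{\norm v^2}{16}+\sum_j\bigl(w_j-q_j(v)\bigr).
\]
Thus Assumption~\ref{ass} holds with $\ell=\sqrt J$. The minimum of \eqref{eq:P} is $1/2$, attained exactly when $t=1$, $v=0$, and $w=0$. At such a point, $\nabla h=0$, $0\in\partial g(Ax)$, and $(-\frac12,0,0,0)\in N_{\cS}(x)$, which gives limiting lifted stationarity. This proves (ii), and (i) is clear from the definitions.

\medskip\noindent
\textbf{Step 2: reduced dynamics.}
Set $\gamma_{-1}=\gamma_0$ and initialize
\[
t^0=1,\quad p^0=0,\quad v^0=\sqrt{2\gamma_0}\,e_m,\quad w^0=q(v^0),\quad z^0=\nabla g_{\gamma_0}(w^0),\quad\theta_0=1.
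\]
We follow the \emph{level} and the \emph{direction} of $v^k$:
\[
W_k=\frac{\norm{v^k}^2}{2\gamma_{k-1}},\qquad u^k=\frac{v^k}{\norm{v^k}_1}.
\]
An index $k$ is \emph{settled} if $|W_k-1|\le2\eta$. To \emph{hold} at step $k$ means to choose $\gamma_k=\gamma_{k-1}$. The \emph{duration} of a set of steps is the sum of the corresponding $\alpha_k$. Since $\norm A=1$, we have $\alpha_k\le\gamma_k$.

\begin{lemma}\label{lem:dyn}
Let $\eps^2/8\ge\gamma_0\ge\gamma_1\ge\dots>0$. Then, for every $k$, we have $t^k=1$, $w^k=q(v^k)$, $\norm{v^k}\le\eps$, $W_k\ge1-2\eta$, and
\begin{gather}
\log\frac{\norm{v^{k+1}}^2}{\norm{v^k}^2}=-2\alpha_k\bigl(\sigma(W_k)+O(\eps)\bigr),\label{eq:amp}\\
u^{k+1}\text{ is a positive multiple of }\bigl[u^k-\beta_k(B(W_k)u^k+\omega^k)\bigr]_+,\label{eq:dir}\\
p^{k+1}=\Proj_{[-1,1]^d}\Bigl(p^k+\frac{\eps^2\alpha_k}2\sum_i(v_i^k)^2b_i\Bigr),\label{eq:slow}
\end{gather}
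where $\eps\alpha_k/2\le\beta_k\le2\eps\alpha_k$ and $\omega^k=O(\eps)$. Moreover:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $W_k\ge1+\eta$, then $\norm{v^{k+1}}^2\le e^{-\eta\alpha_k/4}\norm{v^k}^2$;
\item $\norm{v^{k+1}}^2\le\max\{\norm{v^k}^2,8\gamma_{k-1}\}$;
\item if $k$ is settled and we hold at step $k$, then $k+1$ is settled.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:A}. By (a), holding from a level $W\ge1$ leads to a settled index within duration $1+(4/\eta)\log W$.

\medskip\noindent
\textbf{Step 3: switching between axes.}
The next lemma, proved in Appendix~\ref{app:B}, shows that the schedule selects the direction.

\begin{lemma}\label{lem:switch}
There are $\kappa_0\in(0,1)$ and $T>0$, depending only on $d$ and $\eps$, with the following property. Let $k_0$ be settled, let $\gamma=\gamma_{k_0-1}$, and let $1\le i\le m$. Then one can choose $k_1>k_0$ and parameters
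\[
\gamma\ge\gamma_{k_0}\ge\dots\ge\gamma_{k_1-1}\ge\kappa_0\gamma,
\]
of total duration at most $T$, such that $k_1$ is settled and $u^{k_1}=e_i$. Subsequent indices are settled and have direction $e_i$ for as long as we hold.
\end{lemma}

We call this operation a \emph{switch to $e_i$}. The number $\eps$, and hence the instance, is now fixed. From here on, constants may also depend on $\eps$, $\chi$, and $L_{\nabla h}$.

\medskip\noindent
\textbf{Step 4: construction of the schedule.}
Replacing $\bar\gamma_k$ by $\min\{\bar\gamma_k,\eps^2/8\}$ changes finitely many terms, so assume that $\bar\gamma_0\le\eps^2/8$. Put $\varrho=\kappa_0^2$ and divide the indices into the consecutive, finite, possibly empty blocks
\[
I_r=\{k:\varrho^r\le\bar\gamma_k<\varrho^{r-1}\},\qquad r\ge1.
\]
At the first step of $I_r$ we take $\gamma_k=\varrho^r$. Within the block we make at most two switches and otherwise hold. Thus $\varrho^{r+1}\le\gamma_k\le\varrho^r$ on $I_r$. Any such schedule is admissible and satisfies $\varrho^2\bar\gamma_k\le\gamma_k\le\bar\gamma_k$, so we take $\kappa=\varrho^2$.

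On $I_r$ we have $c\varrho^r\le\alpha_k\le\varrho^r$. After the first step of the block, the level is at most $\varrho^{-r}$. Settling therefore takes at most $Cr\varrho^{-r}$ steps, and a switch takes at most $C\varrho^{-r}$ steps. Choose $r_0$ such that, for $r\ge r_0$, the first step, the settling, and two switches together take at most $\varrho^{-3r/2}/2$ steps. Call $I_r$ \emph{long} if $r\ge r_0$ and $|I_r|\ge\varrho^{-3r/2}$. The other blocks have a finite total of $|I_r|\varrho^{2r}$. Since $\sum_k\bar\gamma_k^2=+\infty$, it follows that
\begin{equation}\label{eq:long}
\sum_{I_r\text{ long}}|I_r|\varrho^{2r}=+\infty.
\end{equation}

Any two points of the connected set $\Gamma$ are joined by finite chains in $\Gamma$ with arbitrarily short links. Concatenating finer and finer chains through finer and finer finite nets, we obtain points $\hat p_\nu\in\Gamma$, $\nu\ge1$, with
\begin{equation}\label{eq:targets}
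\hat p_{\nu+1}-\hat p_\nu\to0,\qquad\clust(\hat p_\nu)=\Gamma.
\end{equation}
We maintain a target index $\nu$, initially equal to $1$. In a block that is not long, we make no switch. In a long block $I_r$, we proceed as follows after the first step.
\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=3em]
\item Hold until the index is settled.
\item If $\norm{\hat p_\nu-p^k}_1\le1/\nu$, increase $\nu$ by one. Then choose $i\le2d$ with $\ip{b_i}{\hat p_\nu-p^k}=\norm{\hat p_\nu-p^k}_\infty$, and switch to $e_i$.
\item Hold for $\lfloor|I_r|/2\rfloor$ steps, but stop before any step $k$ for which the number $\tau_k:=\eps^2\alpha_k\gamma_{k-1}W_k$, computed with $\gamma_k=\gamma_{k-1}$, exceeds $\ip{b_i}{\hat p_\nu-p^k}$.
\item Switch to $e_m$, and hold until the block ends.
\end{enumerate}
These operations fit in the block by the choice of $r_0$. By \eqref{eq:slow}, each step of (S3) is $p^{k+1}=p^k+\tau_kb_i$. It lowers $\norm{\hat p_\nu-p^k}_1$ by exactly $\tau_k$, and
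\begin{equation}\label{eq:tau}
c\varrho^{2r}\le\tau_k\le C\varrho^{2r}.
\end{equation}
During the final hold in (S4), $p^k$ does not move, because $b_m=0$.

\medskip\noindent
\textbf{Step 5: the remaining motion is summable.}
Let $\mathcal U$ consist of all steps other than those of (S3) and the final holds of (S4). We claim that
\begin{equation}\label{eq:U}
\sum_{k\in\mathcal U}\norm{p^{k+1}-p^k}<+\infty.
\end{equation}
By \eqref{eq:slow}, each term is at most $\alpha_k\norm{v^k}^2$.

If $W_k\ge2$, Lemma~\ref{lem:dyn}(a) gives $\norm{\Delta^k}\ge\norm{v^k}-\norm{v^{k+1}}\ge c\alpha_k\norm{v^k}$. Hence $\alpha_k\norm{v^k}^2\le C\delta_k\norm{\Delta^k}^2$, which is summable by Proposition~\ref{prop:basic}(ii). If $W_k<2$, then
\[
\alpha_k\norm{v^k}^2\le4\gamma_k\gamma_{k-1}\le4\gamma_k^2+4\gamma_0(\gamma_{k-1}-\gamma_k).
\]
The last term telescopes. For $r\ge r_0$ we have $|\mathcal U\cap I_r|\le\varrho^{-3r/2}$, so $\sum_{k\in\mathcal U\cap I_r}\gamma_k^2\le\varrho^{r/2}$. This proves \eqref{eq:U}.

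\medskip\noindent
\textbf{Step 6: the cluster set.}
Suppose that $\nu$ is eventually constant. In every sufficiently late long block, we then have $\ip{b_i}{\hat p_\nu-p^k}>1/(d\nu)$ when the switch in (S2) begins. By \eqref{eq:U}, this switch moves $p^k$ by an amount tending to zero as $r\to\infty$. Considering separately whether (S3) stops early, and using \eqref{eq:tau}, we see that (S3) lowers $\norm{\hat p_\nu-p^k}_1$ by at least
\[
\min\Bigl\{c|I_r|\varrho^{2r},\ \frac1{2d\nu}\Bigr\}
\]
for large $r$. These decreases have an infinite sum by \eqref{eq:long}, while all increases have a finite sum by \eqref{eq:U}. This is impossible. Hence the target index $\nu(k)$ at step $k$ tends to infinity, in unit increments.

When the target index becomes $\nu\ge2$, we have
\[
\norm{\hat p_\nu-p^k}_1\le\frac1{\nu-1}+\norm{\hat p_\nu-\hat p_{\nu-1}}_1.
\]
Until the next change of target, this distance can increase only at steps in $\mathcal U$. Therefore $p^k-\hat p_{\nu(k)}\to0$, and \eqref{eq:targets} gives $\clust(p^k)=\Gamma$.

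Finally, infinitely many indices are settled. Lemma~\ref{lem:dyn}(b) then gives $v^k\to0$, and so $w^k=q(v^k)\to0$. Since $t^k=1$, assertion (iii) follows.
\end{proof}

\begin{remark}
With $d=2$ and $\Gamma$ the unit circle, Theorem~\ref{thm:main} recovers the cluster set of \cite{T1} from polynomial data. More generally, since cluster sets are compact and connected, the theorem realizes every subset of the solution set that could be one. For each $0<\beta\le1/2$, it yields nonconvergence with $\gamma_k$ between two constant multiples of $k^{-\beta}$.

The schedule is constructed from the trajectory, but it is a deterministic sequence that can be fixed before the method is run. The theorem does not assert nonconvergence for the unmodified schedule $\{\bar\gamma_k\}$.
\end{remark}

\subsection{Square-Summable Schedules}\label{sec:threshold}

We now show that the hypothesis $\sum_k\bar\gamma_k^2=+\infty$ in Theorem~\ref{thm:main} cannot be weakened, even if arbitrary semialgebraic data are allowed.

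\begin{theorem}\label{thm:conv}
Consider a semialgebraic instance of \eqref{eq:P} satisfying Assumption~\ref{ass}, and an admissible schedule with $\sum_k\gamma_k^2<+\infty$. Then every primal sequence generated by Algorithm~\ref{alg} converges to a limiting lifted stationary point.
\end{theorem}

The proof uses the following lemma, which is established in Appendix~\ref{app:C}.

\begin{lemma}\label{lem:sum}
Under the hypotheses of Theorem~\ref{thm:conv},
\[
\sum_{k\ge1}\alpha_k\bigl(\gamma_{k-1}+|\theta_k-\bar\theta|\bigr)<+\infty.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\textbf{Step 1: the test function.}
On $\cS\times[0,\gamma_0]$, define
\[
\Phi(x,\gamma)=g_\gamma(Ax)+h(x)-\bar\theta f(Kx),\qquad\text{where }g_0:=g.
\]
This function is semialgebraic, and it is continuous by Proposition~\ref{prop:basic}(i). Choose $R>\max|\Phi|$. In the coordinates $(x,\gamma,e)$, put
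\[
X=\cS\times[0,\gamma_0]\times[-R,R],\quad E_1=X\cap\{\gamma=0\},\quad E_2=X\cap\{e=0\},\quad E_3=\operatorname{gph}\Phi.
\]
Let $\psi$ be given by Corollary~\ref{cor:test} for $\Omega=\clust(x^k)\times\{(0,0)\}$, and set $\phi(x)=\psi(x,0,0)$.

Along a curve in $X$ through $(x,0,0)$, the function $\ip\xi{\cdot-x}$ has a maximum at time $0$ for every $\xi\in N_{\cS}(x)$. Hence
\begin{equation}\label{eq:normal}
\ip\xi{\nabla\phi(x)}=0\qquad(x\in\cS,\ \xi\in N_{\cS}(x)).
\end{equation}
Curves in $E_1$ and $E_2$ show that $\partial_\gamma\psi=0$ on $E_1$ and $\partial_e\psi=0$ on $E_2$. As $\nabla\psi$ is Lipschitz, at every $(x,\gamma,e)\in X$ we get
\begin{equation}\label{eq:partials}
|\partial_\gamma\psi|\le C\gamma,\qquad|\partial_e\psi|\le C|e|,\qquad\norm{\nabla_x\psi-\nabla\phi(x)}\le C(\gamma+|e|).
\end{equation}

\medskip\noindent
\textbf{Step 2: the search direction is almost orthogonal to $\nabla\phi$.}
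Fix $k\ge1$ and put
\[
e^k=\Phi(x^k,\gamma_{k-1})=(\theta_k-\bar\theta)f(Kx^k).
\]
Take a curve $(x(s),\gamma(s),e(s))$ in $E_3$ through $(x^k,\gamma_{k-1},e^k)$ with velocity $\nabla\psi$ at $s=0$. Since $f$ is convex and $\bar\theta>0$, the expression
\[
g_{\gamma(s)}(Ax(s))+h(x(s))-\bar\theta\bigl(f(Kx^k)+\ip{y^{k+1}}{K(x(s)-x^k)}\bigr)-e(s)
\]
is nonnegative. It vanishes at $s=0$ and is differentiable there. Its derivative at $0$ is therefore zero, that is,
\[
\ip{A^*z^k+\nabla h(x^k)-\bar\theta K^*y^{k+1}}{\nabla_x\psi}=\tfrac12\norm{z^k}^2\partial_\gamma\psi+\partial_e\psi.
\]
Using \eqref{eq:partials} and replacing $\bar\theta$ by $\theta_k$, we obtain
\begin{equation}\label{eq:orth}
\bigl|\ip{A^*z^k+\nabla h(x^k)-\theta_kK^*y^{k+1}}{\nabla\phi(x^k)}\bigr|\le C\bigl(\gamma_{k-1}+|\theta_k-\bar\theta|\bigr).
\end{equation}

\medskip\noindent
\textbf{Step 3: convergence.}
By \eqref{eq:xi}, \eqref{eq:normal}, and \eqref{eq:step},
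\[
|\ip{\xi^k}{\nabla\phi(x^k)}|=|\ip{\xi^k}{\nabla\phi(x^k)-\nabla\phi(x^{k+1})}|\le C\gamma_k.
\]
Combining this with \eqref{eq:xi} and \eqref{eq:orth} gives
\[
|\phi(x^{k+1})-\phi(x^k)|\le|\ip{\nabla\phi(x^k)}{\Delta^k}|+C\norm{\Delta^k}^2\le C\alpha_k\bigl(\gamma_{k-1}+|\theta_k-\bar\theta|\bigr).
\]
By Lemma~\ref{lem:sum}, $\{\phi(x^k)\}$ converges. Thus $\phi$ is constant on $\clust(x^k)$. It also has exactly one maximizer on this set, so the set is a single point. Proposition~\ref{prop:basic}(iii) shows that the limit is limiting lifted stationary.
\end{proof}

Theorem~\ref{thm:conv} applies, for example, to $\gamma_k=(k+2)^{-1/2}/\log(k+2)$ and to square-summable schedules with arbitrarily large jumps. Together with Theorem~\ref{thm:main}, it gives the following characterization.

\begin{corollary}\label{cor:threshold}
For an admissible schedule $\{\bar\gamma_k\}$, the following are equivalent.
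\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sum_k\bar\gamma_k^2<+\infty$.
\item On every semialgebraic instance satisfying Assumption~\ref{ass}, every primal S-FSPS sequence with an admissible schedule $\gamma_k=O(\bar\gamma_k)$ converges.
\item On the instance of Theorem~\ref{thm:main} with $d=1$, every primal S-FSPS sequence converges whenever its admissible schedule satisfies $\kappa\bar\gamma_k\le\gamma_k\le\bar\gamma_k$ for large $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:conv} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. If (i) fails, Theorem~\ref{thm:main} with $\Gamma=[-1,1]$ shows that (iii) fails.
\end{proof}

\section{Nonconvex Composite Optimization Specialization}\label{sec:com}

Consider $\min_{x\in\cS}g(Ax)+h(x)$. Assume that $\cS,A,g,h$ satisfy their conditions in Assumption~\ref{ass}, except possibly the positivity condition (ii). The corresponding method \cite[Section~5]{T1} is
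\begin{equation}\label{eq:comp}
x^{k+1}=\Proj_{\cS}\bigl(x^k-\alpha_k(\nabla h(x^k)+A^*z^k)\bigr),\qquad
z^{k+1}=\nabla g_{\gamma_k}(Ax^{k+1}).
\end{equation}

\begin{corollary}\label{cor:composite}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the data are semialgebraic and the schedule is admissible and square summable, then the sequence $\{x^k\}$ generated by \eqref{eq:comp} converges to a point $\bar x$ with
\[
0\in\nabla h(\bar x)+A^*\partial g(A\bar x)+N_{\cS}(\bar x).
\]
\item For the data $\cS,A,g,h$ of Theorem~\ref{thm:main}, assertion \textup{(iii)} of that theorem holds for \eqref{eq:comp}, and all the cluster points are global minimizers of $g\circ A+h$ on $\cS$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), add a constant to $h$ so that Assumption~\ref{ass}(ii) holds. This does not change the iterates. Then \eqref{eq:comp} is Algorithm~\ref{alg} with $f\equiv1$ and $K=I$, and Theorem~\ref{thm:conv} applies.

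For (ii), the denominator in Theorem~\ref{thm:main} affects only the update of $t$. Under \eqref{eq:comp}, that coordinate also stays equal to $1$. The two methods therefore generate the same primal sequence. The numerator attains its minimum $1$ at every cluster point.
\end{proof}

\section{Conclusion}\label{sec:concl}

Nonconvergence of S-FSPS does not require pathological data. It occurs for the $\ell_1$ norm and a cubic polynomial, where the schedule alone can steer the iterates along any compact connected set of global minimizers. On semialgebraic problems this is possible, up to bounded changes of the schedule, exactly when $\sum_k\gamma_k^2=+\infty$. The examples of \cite{T1} show that square summability is insufficient for general $C^{1,1}$ data, so the convergence theorem needs some structural assumption on the data. Unlike \cite{T2}, we assert convergence rather than finite length, and we have not determined the exact threshold for finite length.

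\appendix

\section{Proof of Lemma \ref{lem:dyn}}\label{app:A}

We argue by induction, adding $\theta_k>0$ to the hypotheses
\[
t^k=1,\qquad w^k=q(v^k),\qquad\norm{v^k}\le\eps,\qquad W_k\ge1-2\eta.
\]
They hold for $k=0$. Assume them at index $k$. We omit this index and mark quantities at index $k+1$ by $+$. Recall that $\alpha\le\eps^2$.

The projection onto $\cS$ splits over its three factors. The first gives $t^+=\Proj_{[1,2]}(1-\alpha\theta)=1$, and the second gives \eqref{eq:slow}. Also $\theta^+>0$, because $g_{\gamma_k}\circ A+h\ge1-J\gamma_k/2>0$ on $\cS$.

Since $q_j(v)/\gamma_{k-1}=(W/j)(1+O(\eps))$ and $W\ge1/2$, we have, uniformly in $W$,
\begin{equation}\label{eq:z}
z_j=\min\Bigl\{\frac{q_j(v)}{\gamma_{k-1}},1\Bigr\}=\frac{\min\{W,j\}}j+O(\eps)\ge\frac1{4J}.
\end{equation}
Put $H=c_0I+\eps^2\diag(\ip{b_i}p)$. Then
\[
(v^+,w^+)=\Proj_{\mathcal Q}(v+\alpha Hv,\ w-\alpha z).
\]
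This point is within $O(\alpha)$ of $(v,w)$, so the constraints $w_j\le1$ are inactive. Slater's condition holds for $\mathcal Q$. Hence there are $\lambda_j\ge0$ with $\lambda_j(w_j^+-q_j(v^+))=0$ and
\begin{equation}\label{eq:kkt}
w_j^+=w_j-\alpha z_j+\alpha\lambda_j,\qquad
v^+=\Bigl[v+\alpha Hv-\alpha\sum_j\lambda_j\nabla q_j(v^+)\Bigr]_+.
\end{equation}
The first equation gives $\lambda_j=O(1)$. The second gives $\norm{v^+-v}\le C\alpha(\norm v+\norm{v^+})$, and hence $\norm{v^+-v}\le C\alpha\norm v$. Consequently,
\[
q_j(v^+)-q_j(v)=O(\alpha\eps^2).
\]
If $\lambda_j=0$, then $q_j(v^+)\le w_j^+=q_j(v)-\alpha z_j$. This would give $z_j=O(\eps^2)$, contrary to \eqref{eq:z}. Therefore $\lambda_j>0$ for all $j$, so $w^+=q(v^+)$ and
\[
\lambda_j=z_j+O(\eps^2)=\frac{\min\{W,j\}}j+O(\eps).
\]

Now substitute $\nabla q_j(v^+)=v/j+\eps jP_jv+O(\eps^2\norm v)$ into \eqref{eq:kkt}. With
\[
\Lambda=\sum_j\frac{\lambda_j}j-c_0=\sigma(W)+O(\eps),
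\]
we obtain
\begin{equation}\label{eq:v}
v^+=\bigl[(1-\alpha\Lambda)v-\alpha\eps\bigl(B(W)v+\norm v_1\omega\bigr)\bigr]_+,\qquad\omega=O(\eps).
\end{equation}
Division by $(1-\alpha\Lambda)\norm v_1$ gives \eqref{eq:dir} with $\beta=\alpha\eps/(1-\alpha\Lambda)$. Since $v\ge0$ and $[\cdot]_+$ is nonexpansive, \eqref{eq:v} also gives $\norm{v^+-(1-\alpha\Lambda)v}\le C\alpha\eps\norm v$. This proves \eqref{eq:amp}.

Let $Q=\norm{v^+}^2/\norm v^2$. For small $\eps$, \eqref{eq:amp} and the properties of $\sigma$ give
\[
1-\eta\le Q\le1+\frac\eta2,\qquad
Q\ge1\ \text{ if }W\le1-\eta,\qquad
Q\le e^{-\eta\alpha/4}\ \text{ if }W\ge1+\eta.
\]
The last inequality is (a). If $W\le2$, then $\norm{v^+}^2\le8\gamma_{k-1}$; together with (a), this gives (b) and $\norm{v^+}\le\eps$. Next, $W^+\ge QW$, and therefore
\[
W^+\ge\min\{W,(1-\eta)^2\}\ge1-2\eta.
\]
This completes the induction. If we hold, then $W^+=QW\le\max\{W,(1+\eta)(1+\eta/2)\}$. Since $(1+\eta)(1+\eta/2)\le1+2\eta$, part (c) follows.\qed

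\section{Proof of Lemma \ref{lem:switch}}\label{app:B}

The switch has three phases.

\medskip\noindent
\textbf{Phase 1: selecting the axis.}
Starting at $k_0$, choose
\[
\gamma_k=\min\Bigl\{\gamma_{k-1},\ \frac{\norm{v^k}^2}{2(i+1)}\Bigr\}.
\]
Then
\[
W_{k+1}=\max\{W_k,i+1\}\,\frac{\norm{v^{k+1}}^2}{\norm{v^k}^2}.
\]
The last factor is $1+O(\eps^2)$ by \eqref{eq:amp}, and it is at most $1$ when $W_k>i+1$ by Lemma~\ref{lem:dyn}(a). Since $W_{k_0}<i+1$, induction gives $W_k=i+1+O(\eps^2)$ for all $k>k_0$ in this phase.

By \eqref{eq:B}, for these $k$ the vector inside the brackets in \eqref{eq:dir} is $u^k+\beta_k\zeta$, where
\[
\zeta=\ip{a_i}{u^k}a_i+O(\eps).
\]
We have $\ip{a_i}{u^k}\ge1$, all entries of $a_i$ are at least $1$, and $(a_i)_i/\norm{a_i}_1>20/21$. So, for small $\eps$, the entries of $\zeta$ are positive, $\norm\zeta_1\ge1$, and $\zeta_i/\norm\zeta_1\ge0.9$. No truncation occurs in \eqref{eq:dir}, and
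\[
u^{k+1}=(1-s_k)u^k+s_k\frac\zeta{\norm\zeta_1},\qquad
s_k=\frac{\beta_k\norm\zeta_1}{1+\beta_k\norm\zeta_1}\ge\frac{\eps\alpha_k}4.
\]
It follows that
\[
[0.9-u_i^{k+1}]_+\le e^{-\eps\alpha_k/4}\,[0.9-u_i^k]_+.
\]
End the phase at the first $k>k_0$ with $u_i^k\ge0.85$. Since $4\log18<12$, its duration cannot exceed $T_1=12/\eps+2$.

Throughout the phase, \eqref{eq:amp} and $W_{k_0}\ge1/2$ give $\norm{v^k}^2\ge e^{-CT_1}\gamma$. Hence
\[
\gamma_k\ge\kappa_0\gamma,\qquad\kappa_0:=\frac{e^{-CT_1}}{2J}.
\]
In particular, $\alpha_k$ is bounded away from zero, so the phase ends after finitely many steps.

\medskip\noindent
\textbf{Phase 2: settling.}
Now hold. The level is at most $J+1$, so a settled index is reached within duration $1+(4/\eta)\log(J+1)$. This bound does not depend on $\eps$. By \eqref{eq:dir}, $\norm{u^{k+1}-u^k}_1\le C\eps\alpha_k$. Thus $u_i^k$ changes by $O(\eps)$ during this phase, and $u_i^k\ge0.8$ at its end.

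\medskip\noindent
\textbf{Phase 3: reaching the axis.}
Continue to hold. All indices remain settled by Lemma~\ref{lem:dyn}(c). We have $B(1)u^k=\one$, so by \eqref{eq:eta} every entry of $B(W_k)u^k+\omega^k$ lies in $[1/2,3/2]$.

Put $R_k=(1-u_i^k)/u_i^k$, which is at most $1/4$ at the start of the phase. Whenever $R_k\le1/4$, \eqref{eq:dir} gives
\[
R_{k+1}\le\frac{[1-u_i^k-\beta_k/2]_+}{u_i^k-3\beta_k/2}\le\Bigl[R_k-\frac{\beta_k}8\Bigr]_+.
\]
The second inequality follows from $0<u_i^k-3\beta_k/2\le1$ and
\[
1-u_i^k-\frac{\beta_k}2=R_k\Bigl(u_i^k-\frac{3\beta_k}2\Bigr)-\frac{\beta_k}2(1-3R_k).
\]
Since $\beta_k\ge\eps\alpha_k/2$, the ratio $R_k$ reaches zero within duration $4/\eps+1$. It remains zero for as long as we hold. As $R_k=0$ means $u^k=e_i$, the lemma follows.\qed

\section{Proof of Lemma \ref{lem:sum}}\label{app:C}

We have $\sum_k\alpha_k\gamma_{k-1}\le C\sum_k\gamma_{k-1}^2<+\infty$. Also $|\theta_k-\bar\theta|\le\Theta_k+M\gamma_{k-1}$ for large $k$. It therefore suffices to prove that $\sum_k\alpha_k\Theta_k<+\infty$.

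Lifting the denominator by its conjugate, as in \cite{BLT,T2}, define
\[
\mathcal L(x,s,z,y)=g(s)+\ip z{Ax-s}+h(x)+\iota_{\cS}(x)+\bar\theta\bigl(f^*(y)-\ip y{Kx}\bigr).
\]
This function is lower semicontinuous and semialgebraic. Consider the bounded sequence
\[
U^k=(x^{k+1},\ Ax^k-\gamma_{k-1}z^k,\ z^k,\ y^{k+1}),\qquad k\ge1.
\]
We have the identities
\begin{align*}
g(Ax^k-\gamma_{k-1}z^k)&=g_{\gamma_{k-1}}(Ax^k)-\tfrac{\gamma_{k-1}}2\norm{z^k}^2,\\
f^*(y^{k+1})&=\ip{y^{k+1}}{Kx^k}-f(Kx^k).
\end{align*}
Together with \eqref{eq:step}, they give
\begin{equation}\label{eq:Lval}
\mathcal L(U^k)=(\theta_k-\bar\theta)f(Kx^k)+O(\gamma_{k-1})\longrightarrow0.
\end{equation}

Near its domain, $\mathcal L$ is a $C^1$ function plus a separable convex function. Using \eqref{eq:xi}, $z^k\in\partial g(Ax^k-\gamma_{k-1}z^k)$, and $Kx^k\in\partial f^*(y^{k+1})$, we see that
\[
\begin{pmatrix}
-\delta_k\Delta^k+\nabla h(x^{k+1})-\nabla h(x^k)+(\theta_k-\bar\theta)K^*y^{k+1}\\
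0\\
A\Delta^k+\gamma_{k-1}z^k\\
-\bar\theta K\Delta^k
\end{pmatrix}
\]
is a Fr\'echet subgradient of $\mathcal L$ at $U^k$. With $G_k=\delta_k\norm{\Delta^k}$, its norm is at most $C(G_k+\gamma_{k-1}+|\theta_k-\bar\theta|)$.

We use the nonsmooth \L ojasiewicz inequality for lower semicontinuous semialgebraic functions \cite[Section~4]{BDLS}. It states that, on a given bounded set, there are $\mu\in(0,1)$ and $C$ such that $|\mathcal L(U)|^\mu\le C\norm\zeta$ whenever $|\mathcal L(U)|$ is sufficiently small and $\zeta$ is a subgradient at $U$. Increasing $\mu$, we may assume that $\mu>1/2$. By \eqref{eq:Lval}, for large $k$,
\[
|\theta_k-\bar\theta|\le C\gamma_{k-1}+C\bigl(G_k+\gamma_{k-1}+|\theta_k-\bar\theta|\bigr)^{1/\mu}.
\]
Since $1/\mu>1$ and $\theta_k\to\bar\theta$, the term $|\theta_k-\bar\theta|^{1/\mu}$ can be absorbed into the left side. Hence, for a fixed constant $C_1$ and all large $k$,
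\[
\Theta_k\le C_1\max\{\gamma_{k-1},\,G_k^{1/\mu}\}.
\]

The indices with $\Theta_k\le C_1\gamma_{k-1}$ contribute a finite amount to $\sum_k\alpha_k\Theta_k$. At every other large index, $0<\Theta_k\le C_1G_k^{1/\mu}$. Then \eqref{eq:descent} and the concavity of $s\mapsto s^{2-2\mu}$ give
\[
\alpha_k\Theta_k\le C\alpha_kG_k^2\,\Theta_k^{1-2\mu}
\le C(\Theta_k-\Theta_{k+1})\,\Theta_k^{1-2\mu}
\le C\bigl(\Theta_k^{2-2\mu}-\Theta_{k+1}^{2-2\mu}\bigr).
\]
These terms are summable, because $\{\Theta_k\}$ is eventually nonnegative and nonincreasing.\qed

\begin{thebibliography}{99}

\bibitem{ABS}
H.~Attouch, J.~Bolte, and B.~F.~Svaiter,
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods,
\emph{Math. Program.} 137 (2013), 91--129.

\bibitem{BW}
A.~B\"ohm and S.~J.~Wright,
Variable smoothing for weakly convex composite functions,
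\emph{J. Optim. Theory Appl.} 188 (2021), 628--649.

\bibitem{BDLS}
J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota,
Clarke subgradients of stratifiable functions,
\emph{SIAM J. Optim.} 18 (2007), 556--572.

\bibitem{BLT}
R.~I.~Bo\c{t}, G.~Li, and M.~Tao,
Full splitting algorithms for fractional programs with structured numerators and denominators,
\emph{SIAM J. Optim.} 35 (2025), 2623--2653.

\bibitem{CS}
E.~Chzhen and S.~Schechtman,
On convergence rates of subgradient descent on semialgebraic functions,
arXiv:2604.17060, 2026.

\bibitem{DHLL}
A.~Daniilidis, M.~Haddou, E.~Le~Gruyer, and O.~Ley,
Explicit formulas for $C^{1,1}$ Glaeser--Whitney extensions of 1-Taylor fields in Hilbert spaces,
\emph{Proc. Amer. Math. Soc.} 146 (2018), 4487--4495.

\bibitem{Kong}
W.~Kong,
A mini-batch counterexample to last-iterate convergence in definable optimization,
arXiv:2608.19074, 2026.

\bibitem{Ku}
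K.~Kurdyka,
On a subanalytic stratification satisfying a Whitney property with exponent~1,
in \emph{Real Algebraic Geometry (Rennes, 1991)}, Lecture Notes in Math. 1524, Springer, 1992, 316--322.

\bibitem{LS}
L.~Lai and M.~Song,
On the diameter of subgradient sequences in o-minimal structures,
arXiv preprint, 2025.

\bibitem{Mo}
T.~Mostowski,
Lipschitz equisingularity,
\emph{Dissertationes Math.} 243 (1985).

\bibitem{NV}
N.~Nguyen and G.~Valette,
Lipschitz stratifications in o-minimal structures,
\emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 49 (2016), 399--421.

\bibitem{P88}
A.~Parusi\'nski,
Lipschitz properties of semi-analytic sets,
\emph{Ann. Inst. Fourier} 38 (1988), no.~4, 189--213.

\bibitem{P94}
A.~Parusi\'nski,
Lipschitz stratification of subanalytic sets,
\emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 27 (1994), 661--696.

\bibitem{T1}
M.~Tao,
Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods,
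arXiv:2608.20859, 2026.

\bibitem{T2}
M.~Tao,
Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L ojasiewicz framework,
arXiv:2609.28306, 2026.

\bibitem{XLP}
J.~Xu, G.~Li, and T.~K.~Pong,
Kurdyka--\L ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods,
arXiv:2610.26263, 2026.

\end{thebibliography}

\end{document}
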